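# The Score Spectrum Measures the Complexity of a Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to read geometry from a diffusion model is to compute the singular values of score vectors sampled around a data point. Existing theory assumes that the data lie on a smooth manifold, or on a transversal union of such manifolds, and deduces a spectral gap. We prove a quantitative converse that assumes only bounded support. The squared deviation of the singular values from the pattern of a flat stratum, integrated over noise levels above $\tau$, is comparable to the description length of the best mixture of bi-Lipschitz autoencoders that reproduces the distribution at resolution $\tau$. The constants depend only on the ambient dimension, and $\tau=0$ is allowed. In particular, the spectrum determines the logarithm of the number of comparable strata up to constants, even when they share a dimension or meet tangentially. It also decides whether an arbitrary distribution is stratified. From a trained score network we obtain a constant-factor estimator of the description length, and a dimension estimator that is consistent without smoothness, reach, transversality or density bounds.

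## 1. Introduction

Many data sets are better described by a union of manifolds of different dimensions than by a single manifold (Brown et al., 2022). Martinez, Tang and Lin (2026) study two generative models for such *stratified* data. One is a mixture of autoencoders whose experts have prescribed latent dimensions. The other is a diffusion model, from which they extract geometry by the method of Stanczuk et al. (2024): perturb a data point several times, stack the score vectors, and inspect the singular values. They show that this recovers the local dimension at regular points, provided that the strata are smooth, have positive reach, meet transversally and carry densities bounded above and below. When all strata have different dimensions, it also recovers their number.

This reasoning runs from the geometry to the spectrum. A practitioner has only the spectrum and needs the opposite direction. Does a clean spectrum imply that the data are stratified? If so, how large a mixture is needed to describe them? The second question is the substantial one, because at a finite resolution every distribution looks like a sufficiently large mixture.

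We answer both questions. Let $\mathcal S_\tau(\mu)$ be the mean squared deviation of the score spectrum from a fixed pattern of zeros and ones, accumulated over noise levels $\sigma\in[\tau,1]$. Let $\mathcal H_\tau(\mu)$ be the smallest sum of routing entropy and latent Kullback–Leibler divergence among mixtures of autoencoders within distance $\tau$ of $\mu$. For every distribution $\mu$ on the unit ball of $\mathbb R^D$, we prove
$$1+\mathcal S_\tau(\mu)\asymp 1+\mathcal H_\tau(\mu).$$
The right side is an infimum over all decompositions into strata, all dimensions and all charts. The left side is an average of singular value computations. Thus the diffusion model determines how large the mixture of autoencoders has to be.

Previous work on diffusion-based geometry starts from a geometric model. This includes the Fokker–Planck dimension estimator and its analysis (Kamkari et al., 2024; Leung et al., 2025; Seo et al., 2026), and the recovery of geometry at junctions (Zhao and Ni, 2026). Fefferman, Mitter and Narayanan (2016) test for a single manifold of given dimension, volume and reach. For discrete or full-dimensional laws, entropy is known to be an integral of denoising errors (Guo et al., 2005).

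The closest mathematical precedents are in geometric measure theory. The traveling salesman theorem of Jones (1990) compares the length of the shortest curve through a set with a multiscale sum of squared flatness errors. Higher-dimensional versions cover Ahlfors regular sets (David and Semmes, 1991) and sets with lower content bounds (Azzam and Schul, 2018). Edelen et al. (2016) obtain volume bounds for general measures. Square functions also characterize rectifiability under density or doubling hypotheses (Azzam and Tolsa, 2015; Tolsa and Toro, 2015; Villa, 2019; Azzam et al., 2020; Le, 2026). Our statistic records neither the position nor the direction of an approximating plane. We know of no earlier two-sided bound on the number of charts that holds for arbitrary measures of mixed dimension.

Several ideas in the proof are borrowed. We use blow-ups as in Preiss (1987), the relative de Bruijn identity (Verdú, 2010), and the $L^2$ case of Dorronsoro's (1985) inequality. The encoder is a composition of smoothed projections, following David and Toro (2012). Decomposition into bi-Lipschitz pieces goes back to Jones (1988), and our random deletion of annuli resembles the padded partitions of Mendel and Naor (2007). The steps specific to this problem are a rigidity theorem for the score spectrum, an approximate integration by parts along the estimated tangent planes, and a random selection whose cost is linear in the spectral energy.

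Section 2 defines the two quantities. Section 3 states the comparison and its geometric consequences, and Section 4 treats learned scores. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Stratified Distributions and the Score Spectrum

Balls $B(x,r)$ are closed. Unless stated otherwise, constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $D$.

### 2.1 Geometric Setup

We call a distribution *stratified* if it is a countable mixture of distributions, each absolutely continuous with respect to the volume of an embedded $C^1$ submanifold. Dimensions $0,\dots,D$ are allowed. For any $\mu$, let $\Omega_d$ be a Borel set of largest measure on which $\mu$ has this form with all dimensions equal to $d$. It is unique up to null sets, and $\mu$ is stratified exactly when $\sum_d\mu(\Omega_d)=1$.

**Definition 1 (Expert).** A $d$-dimensional expert is a probability measure $Q$ concentrated on a Borel set $F\subset\mathbb R^D$, together with an encoder $\Phi:F\to\mathbb R^d$, such that
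$$\tfrac12|x-x'|\le|\Phi(x)-\Phi(x')|\le2|x-x'|,\qquad \operatorname{rate}(Q):=\mathrm{KL}\big(\Phi_\#Q\,\|\,\mathcal N(0,I_d)\big)<\infty .$$

By Kirszbraun's theorem, the encoder and the decoder $\Phi^{-1}$ extend to $2$-Lipschitz maps on the whole space. A $0$-dimensional expert is a point mass and has rate zero.

**Definition 2 (Stratified entropy).** For $\tau\ge0$,
$$\mathcal H_\tau(\mu)=\inf\Big\{\sum_k\omega_k\Big[\log\frac1{\omega_k}+\operatorname{rate}(Q_k)\Big]:\ W_\infty\Big(\mu,\sum_k\omega_kQ_k\Big)\le\tau\Big\}.$$
The infimum is over countable mixtures of experts of any dimensions, and $\inf\emptyset=\infty$.

The constraint means that the two laws can be coupled within distance $\tau$ almost surely.

### 2.2 Probabilistic Setup

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_D)$, let $Z\sim\mathcal N(0,I_D)$, and put $p_\sigma=\mu*\phi_\sigma$. Define the optimal noise predictor and its second-moment matrix by
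$$\epsilon_\sigma=-\sigma\nabla\log p_\sigma,\qquad e_{x,\sigma}(z)=\epsilon_\sigma(x+\sigma z),\qquad \Sigma(x,\sigma)=\mathbb E\big[e_{x,\sigma}(Z)e_{x,\sigma}(Z)^\top\big].$$
The *score spectrum* $s_1(x,\sigma)\le\dots\le s_D(x,\sigma)$ consists of the square roots of the eigenvalues of $\Sigma(x,\sigma)$. Up to normalization, these are the population singular values in Algorithm 1 of Martinez et al. (2026) at a single diffusion time. Their forward process $m_tx+\sigma_tZ$ corresponds to $\sigma=\sigma_t/m_t$.

For Lebesgue measure on a $d$-plane through $x$, the map $e_{x,\sigma}$ is the normal projection. The spectrum then consists of $d$ zeros and $D-d$ ones.

**Definition 3 (Spectral energy).** Put
$$\delta_d(x,\sigma)^2=\sum_{j\le d}s_j(x,\sigma)^2+\sum_{j>d}\big(1-s_j(x,\sigma)\big)^2,\qquad S_{d,\tau}(x)=\int_\tau^1\delta_d(x,\sigma)^2\,\frac{d\sigma}\sigma,$$
$$S_\tau(x)=\min_{0\le d\le D}S_{d,\tau}(x),\qquad \mathcal S_\tau(\mu)=\int S_\tau\,d\mu .$$

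The minimizing dimension may vary with the point but not with the noise level.

## 3. Spectral Energy and Stratified Entropy

### 3.1 The Two-Sided Comparison

**Theorem 4.** There is $C=C(D)$ such that, for every Borel probability measure $\mu$ on $B(0,1)\subset\mathbb R^D$ and every $\tau\in[0,1)$,
$$C^{-1}\big(1+\mathcal H_\tau(\mu)\big)\le1+\mathcal S_\tau(\mu)\le C\big(1+\mathcal H_\tau(\mu)\big).$$

**Remark 5.** The left inequality is the main one. It constructs strata, encoders and latent densities from singular values alone. For $\tau>0$ it uses only noise levels above $\tau$, so it applies to early-stopped models and to data that are only near a stratified set.

### 3.2 Counting and Detecting Strata

A histogram of local dimensions cannot distinguish one surface from a thousand. The spectral energy can.

**Corollary 6.** Let $\mu=K^{-1}\sum_{k\le K}Q_k$ be supported in $B(0,1)$, with the $Q_k$ mutually singular. Suppose that each $Q_k$ has density at most $L$ with respect to the volume of a $C^1$ submanifold, and that $\mathcal H_0(Q_k)\le L$. Then
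$$c\log K-C_L\le\mathcal S_0(\mu)\le2\log K+C_L,$$
where $C_L$ depends only on $D$ and $L$.

No condition is placed on the dimensions of the strata or on the angles between them. The proof of Theorem 4 also identifies the strata of an arbitrary distribution.

**Corollary 7.** For every $\mu$ on $B(0,1)$ and every $d$, the sets $\Omega_d$ and $\{S_{d,0}<\infty\}$ agree up to a $\mu$-null set. Hence $\mu$ is stratified if and only if $S_0<\infty$ almost everywhere.

**Remark 8.** The terms $(1-s_j)^2$ cannot be dropped. Let $\mu$ be the product of a uniform law on an interval and a Cantor measure. The score factorizes, and $\int_0^1s_1^2\,d\sigma/\sigma<\infty$ almost everywhere, as for a curve. Yet $\mu$ has non-integer local dimension and no stratified part.

## 4. Estimating the Entropy and the Dimensions

Fix $\tau\in(0,1)$ and put $\ell=\log(1/\tau)$. Let $\hat\epsilon$ be a trained noise predictor, regarded as fixed. With $X\sim\mu$, its excess denoising risk is
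$$\mathcal R=\int_\tau^1\mathbb E\,\big|\hat\epsilon_\sigma(X+\sigma Z)-\epsilon_\sigma(X+\sigma Z)\big|^2\,\frac{d\sigma}\sigma .$$

Draw $N\ge D$ independent standard Gaussian vectors $Z_i$. Let $\hat s_j(x,\sigma)$ be the singular values of $N^{-1/2}[\hat\epsilon_\sigma(x+\sigma Z_i)]_{i\le N}$, and form $\hat S_{d,\tau}$ from them as in Definition 3. With fresh independent points $X_1,\dots,X_m\sim\mu$, set
$$\hat d(x)\in\arg\min_d\hat S_{d,\tau}(x),\qquad \hat{\mathcal S}=\frac1m\sum_{i\le m}\min_d\hat S_{d,\tau}(X_i).$$

**Theorem 9.** Let $\mu$ be any probability measure on $B(0,1)$.

1. We have
$$\mathbb E\big(\hat{\mathcal S}^{1/2}-\mathcal S_\tau(\mu)^{1/2}\big)^2\le4\mathcal R+C\ell\,(N^{-1/2}+m^{-1/2}).$$
In particular, if $\mathcal R\le1$ and $N,m\ge\ell^2$, then $1+\hat{\mathcal S}\asymp1+\mathcal H_\tau(\mu)$ with probability at least $0.99$.

2. Suppose $\mu$ is stratified, and put $d(x)=d$ on $\Omega_d$. Then
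$$\mathbb P\big(\hat d(X_1)\ne d(X_1)\big)\le\mu\{S_0\ge\ell/16\}+\frac{32\mathcal R}\ell+\frac C{\sqrt N}.$$
The first term tends to zero as $\tau\to0$, and it is at most $C(1+\mathcal H_0(\mu))/\ell$.

**Remark 10.** Part 2 gives consistency for every stratified distribution on the ball when $\tau\to0$, $N\to\infty$ and $\mathcal R=o(\ell)$. The last condition asks that $\sigma^2$ times the mean squared score error vanish on average over scales. The consistency theorem of Martinez et al. (2026) needs $\sigma^{-d}$ times that error to vanish at a polynomial rate. Their statement concerns a fixed regular point, whereas ours concerns a random point.

## 5. Discussion

The score spectrum carries more information than a local dimension. Accumulated over noise levels, it measures the size of the smallest stratified model that fits the data. Intersections need no separate treatment, because their total effect on the score is bounded by the entropy of the mixture weights.

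The result has three limitations. The constants depend on $D$, and one comes from a compactness argument, so they are not explicit. The number of strata is determined only on a logarithmic scale and up to constants. Finally, we prove that the autoencoders exist, but not that a training procedure finds them. Explicit constants that depend only on the intrinsic dimensions would be the most useful next step.

## Appendix A. Proofs for Section 3

A superscript indicates the measure from which a score is computed. Projections are orthogonal, and $T^\perp=I-T$.

Let $e,e'$ be square-integrable random vectors with second moments $\Sigma,\Sigma'$ and spectra $s,s'$. The inequalities of Mirsky and Hoffman–Wielandt give
$$|s-s'|^2\le\mathbb E|e-e'|^2,\qquad |s-s'|^2\le\sum_j|s_j^2-s_j'^2|\le\sqrt D\,\|\Sigma-\Sigma'\|_F. \tag{A.1}$$
We always have $\delta_d^2\le2\operatorname{tr}\Sigma+2D$ and $\operatorname{tr}\Sigma\le2\delta_d^2+2D$. Since $\epsilon_\sigma(X+\sigma Z)=\mathbb E[Z\mid X+\sigma Z]$, Jensen's inequality gives
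$$\int\mathbb E|e_{x,\sigma}(Z)|^4\,d\mu(x)\le D(D+2),\qquad\int\delta_d(x,\sigma)^2\,d\mu(x)\le4D. \tag{A.2}$$
We also use the Gaussian mass
$$g(x,\sigma)=\int e^{-|x-u|^2/2\sigma^2}d\mu(u)=(2\pi\sigma^2)^{D/2}p_\sigma(x).$$

### A.1 Proof of Theorem 4

The theorem follows from four lemmas, which are proved below.

**Lemma 11.** For probability measures $\nu,\mu$ and $\tau\ge0$,
$$\int_\tau^\infty\!\!\int\mathbb E|e^\nu_{x,\sigma}(Z)-e^\mu_{x,\sigma}(Z)|^2\,d\nu(x)\frac{d\sigma}\sigma\le\mathrm{KL}(\nu*\phi_\tau\|\mu*\phi_\tau)\le\mathrm{KL}(\nu\|\mu).$$

Together with (A.1), this gives
$$\int S^\nu_{d,\tau}\,d\nu\le2\int S^\mu_{d,\tau}\,d\nu+2\,\mathrm{KL}(\nu\|\mu). \tag{A.3}$$
The same holds with the two superscripts exchanged, and with $S_\tau$ in place of $S_{d,\tau}$.

**Lemma 12.** A $d$-dimensional expert $Q$ satisfies $\int S^Q_{d,0}\,dQ\lesssim1+\operatorname{rate}(Q)$.

In the next two lemmas, $\nu$ is a probability measure on $B(0,1)$ with $\int S^\nu_{d,\tau}\,d\nu\le A$. We say that a set *embeds* if some map into $\mathbb R^d$ multiplies each of its distances by a factor in $[3/4,5/4]$.

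**Lemma 13.** For every positive $\sigma\in[\tau,1]$,
$$\int\log\frac{\nu(B(x,\sigma))}{\sigma^d}\,d\nu(x)\le C(1+A).$$

**Lemma 14.** There is a Borel set $F\subset B(0,1)$ with $\nu(F)\ge e^{-C(1+A)}$ and the following property.

- If $\tau=0$, then $F$ embeds.
- If $\tau>0$, then for some $r\in[\tau/4,\tau/3]$ the set $F$ splits into finitely many clusters of diameter at most $2r$ and mutual distance at least $99r$. Any set with one point from each cluster embeds.

**Upper bound on $\mathcal S_\tau$.** Let $\mu'=\sum_k\omega_kQ_k$ be a mixture of experts. Since $\mathrm{KL}(Q_k\|\mu')\le\log(1/\omega_k)$, Lemma 12 and (A.3) give
$$\mathcal S_0(\mu')\le\sum_k\omega_k\big[2\log(1/\omega_k)+C+C\operatorname{rate}(Q_k)\big].$$
This settles the case $\tau=0$.

For $\tau>0$, couple $X\sim\mu$ and $X'\sim\mu'$ with $|X-X'|\le\tau$. Convexity gives $\mathrm{KL}(\mu*\phi_\tau\|\mu'*\phi_\tau)\le1/2$, so Lemma 11 yields
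$$\int_\tau^1\mathbb E|s^\mu(X,\sigma)-s^{\mu'}(X,\sigma)|^2\,\frac{d\sigma}\sigma\le\frac12 .$$
For $\sigma\ge\tau$, the $\chi^2$ divergence between $\mathcal N(X,\sigma^2I)$ and $\mathcal N(X',\sigma^2I)$ is at most $2\tau^2/\sigma^2$. By Cauchy–Schwarz and (A.2),
$$\mathbb E\|\Sigma^{\mu'}(X,\sigma)-\Sigma^{\mu'}(X',\sigma)\|_F\lesssim\tau/\sigma .$$
The right side has bounded integral against $d\sigma/\sigma$ on $[\tau,1]$. Thus (A.1) gives $\mathcal S_\tau(\mu)\le3\mathcal S_0(\mu')+C$. Now take the infimum over $\mu'$.

**Upper bound on $\mathcal H_\tau$.** Let $n\ge1$, and let $E$ be a Borel set of mass $m_0>0$ on which $S^\mu_{d,\tau}\le n$. We remove pieces from $E$ one at a time.

Suppose the remainder has mass $m_j>0$. By (A.3), the conditional law on the remainder satisfies the hypothesis of Lemma 14 with $A=2n+2\log(1/m_j)$. We obtain a piece $F_j$ whose mass $\omega_j=m_j-m_{j+1}$ satisfies
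$$\log(1/\omega_j)\lesssim n+\log(1/m_j).$$
This forces $m_j\to0$, so the pieces exhaust $E$.

Let $\nu_j=\mu(\cdot\mid F_j)$. By (A.3), Lemma 13 applies to $\nu_j$ with $A_j=2n+2\log(1/\omega_j)$. We turn $\nu_j$ into an expert $Q_j$. Translate the embedding $\Phi$ so that its image lies in a ball of fixed radius, on which the Gaussian density is bounded below.

If $\tau=0$, take $Q_j=\nu_j$. The preimage of a latent cube of side $t$ has diameter $O(t)$. Hence Lemma 13 bounds the relative entropy on every fine dyadic partition by $C(1+A_j)$. These entropies increase to $\operatorname{rate}(Q_j)$.

If $\tau>0$, spread the mass of each cluster uniformly over a flat $d$-disk of radius $r$ centered at its chosen point. Extend $\Phi$ isometrically to each disk. The separation $99r$ makes the result an expert $Q_j$, and $W_\infty(\nu_j,Q_j)\le3r\le\tau$. The cluster of $x$ has mass at most $\nu_j(B(x,\tau))$, so Lemma 13 again gives $\operatorname{rate}(Q_j)\le C(1+A_j)$.

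The total cost of these experts is at most a constant times
$$\sum_j(m_j-m_{j+1})\Big(n+\log\frac1{m_j}\Big)\le nm_0+\int_0^{m_0}\log\frac1t\,dt\lesssim nm_0+e^{-n}.$$
We may assume $\mathcal S_\tau(\mu)<\infty$. Partition the space according to the smallest minimizing $d$ and the integer $n$ with $n-1\le S_\tau<n$. Summing the costs gives $\mathcal H_\tau(\mu)\lesssim1+\mathcal S_\tau(\mu)$. $\square$

### A.2 Proof of Lemma 11

Assume the middle term is finite. Put $q=\nu*\phi_\sigma$, $p=\mu*\phi_\sigma$, $u=q/p$ and $h=p\,(u\log u-u+1)\ge0$. Both $p$ and $q$ solve $\partial_\sigma f=\sigma\Delta f$, so
$$\partial_\sigma h=\sigma\Delta h-\sigma q|\nabla\log u|^2 .$$
By data processing, $\int h=\mathrm{KL}(q\|p)$ is at most the middle term for all $\sigma>\tau$.

Integrate the equation against a smooth cutoff $\chi(y/t)$, over a compact range of $\sigma$. The term containing $\Delta\chi$ vanishes as $t\to\infty$. Since $\sigma\nabla\log u=\epsilon^\mu_\sigma-\epsilon^\nu_\sigma$, the first inequality follows. The second is data processing. $\square$

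### A.3 Proof of Lemma 12

For a point mass, $\delta_0=0$ at the atom. Assume $d\ge1$.

**Reduction to a model measure.** Extend $\Phi$ and $G_0=\Phi^{-1}$ to $2$-Lipschitz maps, and define
$$G(w)=\big(G_0(w),\,w-\Phi(G_0(w))\big)\in\mathbb R^{D+d}.$$
Then $\frac25|w-w'|\le|G(w)-G(w')|\le6|w-w'|$. Moreover, $\tilde Q=G_\#\Phi_\#Q$ is $Q$ padded with $d$ zero coordinates.

Padding adds $d$ ones to the spectrum. If $s_d^Q\le1$, then $\delta_d$ is unchanged. Otherwise $\delta_d^{\tilde Q}\ge1$, and the trace inequalities preceding (A.2) apply. In both cases $\delta_d^Q\lesssim\delta_d^{\tilde Q}$.

Let $f(w)\propto\exp(-\sqrt{1+|w|^2})$ be a probability density, and let $\lambda=G_\#(f\,dw)$. The Gaussian density is at most $Cf$, so $\mathrm{KL}(\tilde Q\|\lambda)\le\operatorname{rate}(Q)+C$. We will show that
$$\int \exp\big(c\,S^\lambda_{d,0}\big)\,d\lambda\le C. \tag{A.4}$$
The variational formula for relative entropy then gives $\int S^\lambda_{d,0}\,d\tilde Q\lesssim1+\mathrm{KL}(\tilde Q\|\lambda)$, and (A.3) finishes the proof.

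**A pointwise bound.** Fix $w$ and $\sigma\le1$. Let $\psi$ be a mollifier supported in the unit ball, and put
$$M=\nabla(G*\psi_\sigma)(w),\qquad \Delta(h)=\frac{G(w+\sigma h)-(G*\psi_\sigma)(w)}\sigma-Mh,$$
$$\Omega(w,\sigma)^2=\int|\Delta(h)|^2e^{-|h|^2/200}dh,\qquad \Omega_0(w,\sigma)=|\Delta(0)| .$$
Take $\psi$ even. Let $Y=G(w)+\sigma Z$. Draw $w'=w+\sigma h$ from the latent posterior given $Y$, and put
$$Z'=\frac{Y-G(w')}\sigma=Z-Mh-\Delta(h)+\Delta(0).$$
Then $e:=e^\lambda_{G(w),\sigma}(Z)=\mathbb E[Z'\mid Y]$.

Integrating over a latent ball of radius $\sigma/(6+6|Z|)$ about $w$ shows that
$$g^\lambda(Y,\sigma)\gtrsim\sigma^df(w)e^{-|Z|^2/2}(1+|Z|)^{-d}.$$
The same bound holds with $(w',Z')$ in place of $(w,Z)$. Put $t=\max(|Z|,|Z'|)\ge|h|/5$, and use the bound belonging to the smaller of $|Z|$ and $|Z'|$. The joint density of $(Z,h)$ is then at most $Ce^{5t}(1+t)^de^{-t^2/2}$. Consequently
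$$\mathbb E|Z'|^2\lesssim1,\qquad\mathbb E\big[|\Delta(h)|^2(1+|Z'|^4)\big]\lesssim\Omega^2 .$$
In particular, $\delta_d\lesssim1$.

Suppose $\Omega$ is below a small constant. The function $\Delta$ is Lipschitz, so it is uniformly small on the unit ball. Hence the smallest singular value of $M$ is at least $1/5$. Let $T$ project onto the range of $M$. Then
$$T^\perp e-T^\perp Z=T^\perp\big(\Delta(0)-\mathbb E[\Delta(h)\mid Y]\big).$$

The posterior log-density of $h$ has gradient $U=\sigma\nabla\log f(w')+(M+\nabla\Delta)^\top Z'$. Integration by parts gives $\mathbb E[U\mid Y]=0$ and
$$\mathbb E\big[\nabla\Delta^\top Z'-\nabla G(w')^\top\Delta\mid Y\big]=-\mathbb E\big[(\Delta\cdot Z')\,U\mid Y\big].$$
Therefore
$$|Te|\le5|M^\top e|\lesssim\sigma+\mathbb E\big[|\Delta|(1+|Z'|^2)\mid Y\big].$$
Comparing $e$ with $T^\perp Z$ in (A.1), we obtain
$$\delta^\lambda_d(G(w),\sigma)\lesssim\Omega(w,\sigma)+\Omega_0(w,\sigma)+\sigma .$$
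This also holds when $\Omega$ is not small, because $\delta_d\lesssim1$.

**Integration.** The even kernels $\psi_\sigma$ and $\psi_{\sigma/2}$ agree on affine functions. Hence $|G*\psi_{\sigma/2}-G*\psi_\sigma|(w)\lesssim\sigma\Omega(w,\sigma)$, and telescoping gives $\Omega_0(w,\sigma)\lesssim\sum_{j\ge0}2^{-j}\Omega(w,2^{-j}\sigma)$. It follows that
$$S^\lambda_{d,0}(G(w))\lesssim1+\int_0^1\Omega(w,\sigma)^2\,\frac{d\sigma}\sigma .$$

Let $\tilde\Omega$ be defined like $\Omega$, with weight $e^{-|h|^2/400}$. For every cube $I$ of side $\ell_I\le1$,
$$\int_I\int_0^{\ell_I}\tilde\Omega^2\,\frac{d\sigma}\sigma\,dw\lesssim|I| .$$
To see this, rescale so that $\ell_I=1$. The region $|h|>1/\sigma$ contributes $O(1)$. The rest depends only on $G$ near $I$, so we may replace $G$ by a compactly supported Lipschitz map with $\|\nabla G\|_{L^2}\lesssim1$. The Fourier multiplier of $G\mapsto\sigma\Delta(h)$ is
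$$e^{i\sigma h\cdot\xi}-(1+i\sigma h\cdot\xi)\hat\psi(\sigma\xi)=O\big((1+|h|^2)\min(\sigma^2|\xi|^2,1)\big).$$
Since $\int_0^\infty\min(\sigma^2|\xi|^2,1)^2\sigma^{-3}d\sigma=|\xi|^2$, Plancherel's theorem proves the bound.

The affine function subtracted in $\Delta$ depends linearly and boundedly on $G$, and it reproduces affine maps. So $\Omega$ is comparable to the error of the best affine approximation in the same weighted norm. It follows that $\Omega(w,\sigma)\lesssim\tilde\Omega(w'',\sigma)$ whenever $|w-w''|\le2\sqrt d\,\sigma$.

For a dyadic cube $I$, put $c_I=\sup_{w\in I}\int_{\ell_I/2}^{\ell_I}\Omega(w,\sigma)^2d\sigma/\sigma$. We have shown that $\sum_{J\subset I}c_J|J|\le C_1|I|$ for all $I$ of side at most one. Expanding a power over nested chains of cubes gives, for each unit cube $I$,
$$\int_I\Big(\sum_{J\subset I}c_J\mathbf 1_J\Big)^n\le n!\,C_1^n .$$
Thus $\exp(cS^\lambda_{d,0}\circ G)$ has bounded integral over every unit cube. Summing with the weight $f$ proves (A.4). $\square$

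### A.4 Gaussian Mass and Rigidity

In this subsection $\nu$ is any nonzero Radon measure with finite Gaussian masses, and $\delta=\delta_d$.

**Lemma 15.**

(a) $g(y,\sigma)\le e^{|y-x|^2/2s^2}g(x,\sqrt{\sigma^2+s^2})$ for all $s>0$.

(b) $|e_{x,\sigma}(z)|^2\le5|z|^2+4\log\big(g(x,2\sigma)/g(x,\sigma/2)\big)$.

(c) For $\sigma_1\le\sigma_2$,
$$\log\frac{g(x,\sigma_2)}{g(x,\sigma_1)}\le D+6D\log\frac{2\sigma_2}{\sigma_1}+4\int_{\sigma_1/2}^{\sigma_2}\delta(x,\sigma)^2\frac{d\sigma}\sigma .$$

(d) $\nu(B(x,\sigma))\le e^{1/2}g(x,\sigma)$, and $g(x,\sigma)\le\nu(B(x,t\sigma))+e^{-3t^2/8}g(x,2\sigma)$.

(e) If $\nu_n\to\nu$ vaguely and $\limsup_ng^{\nu_n}(0,\sigma)<\infty$ for every $\sigma$, then $g$, $\epsilon$ and $\Sigma$ converge locally uniformly in position and scale.

*Proof.* Parts (a) and (d) follow by comparing integrands.

For (b), let $y=x+\sigma z$, and let $U$ have law proportional to $e^{-|y-u|^2/2\sigma^2}d\nu(u)$. Jensen's inequality gives
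$$|\epsilon_\sigma(y)|^2\le\mathbb E|y-U|^2/\sigma^2\le4\log\big(g(y,\sqrt2\sigma)/g(y,\sigma)\big).$$
By (a), $g(y,\sqrt2\sigma)\le e^{|z|^2/4}g(x,2\sigma)$ and $g(x,\sigma/2)\le e^{|z|^2}g(y,\sigma)$. This proves (b).

For (c), put $h(\sigma)=\mathbb E\log g(x+\sigma Z,\sigma)$. The heat equation and Gaussian integration by parts give
$$\sigma h'(\sigma)=\mathbb E|Z-e_{x,\sigma}(Z)|^2\le6D+4\delta^2 .$$
The posterior moment bound above justifies the differentiation. The function $\log g(x+\sigma z,\sigma)+|z|^2/2$ is convex in $z$, so $h(\sigma)\ge\log g(x,\sigma)-D/2$. Concavity of the logarithm gives $h(\sigma)\le\log g(x,\sqrt2\sigma)$. Integrating $h'$ from $\sigma_1/\sqrt2$ to $\sigma_2$ proves (c).

In (e), the bounds at larger scales control the tails of $g$ and $\nabla g$, and (b) provides domination for $\Sigma$. $\square$

**Lemma 16 (Rigidity).** If $\delta(x,\sigma)=0$ for all $x\in\operatorname{supp}\nu$ and all $\sigma>0$, then $\nu$ is a multiple of Lebesgue measure on an affine $d$-plane.

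*Proof.* By Lemma 15, $\nu$ has polynomial growth, and $|e_{x,\sigma}(z)|\lesssim1+|z|$ on its support.

At one support point, $\Sigma(x,1)$ has a $d$-dimensional kernel $V$. Thus $\partial_vp_1\equiv0$ for $v\in V$. The Fourier transform of $\phi_1$ has no zeros, so $\nu$ is invariant under translations by $V$. Hence $\nu=\mathrm{Leb}_V\otimes\lambda$ for a measure $\lambda$ on $V^\perp$. We may assume $V^\perp\ne\{0\}$.

Work in $V^\perp$ with $\lambda$ and $\sigma=1$. There $\mathbb E|e_{x,1}(Z)|^2=\mathbb E|Z|^2$ at every support point. Let $\langle\cdot\rangle$ denote integration against $d\lambda(x)\,\phi_1(z)\,dz$. Put $y=x+z$, let $m(y)=y-\epsilon(y)$ be the posterior mean, and put $\xi=m(y)-x=z-\epsilon(y)$. With $\psi(x)=e^{-|x|/t}$,
$$0=\big\langle\psi(x)(|z|^2-|\epsilon|^2)\big\rangle=\big\langle\psi(x)|\xi|^2\big\rangle+2\big\langle(\psi(x)-\psi(m(y)))\,\xi\cdot\epsilon\big\rangle .$$
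The term containing $\psi(m(y))$ could be inserted because $\xi$ has posterior mean zero.

Since $|\psi(x)-\psi(m(y))|\le\psi(x)|\xi|e^{|\xi|/t}/t$, we obtain
$$\big\langle\psi(x)|\xi|^2\big(1-2|\epsilon|e^{|\xi|/t}/t\big)\big\rangle\le0 .$$
Recall that $|\epsilon|+|\xi|\lesssim1+|z|$. For small $c$ and large $t$, the inner factor is therefore at least $1/2$ on $|z|\le ct$. The Gaussian tail controls the complement, so
$$\big\langle\psi|\xi|^2\mathbf 1_{|z|\le ct}\big\rangle\lesssim e^{-c't^2}\int\psi\,d\lambda .$$
The last integral grows polynomially in $t$. Letting $t\to\infty$ gives $m(y)=x$ for $\lambda\otimes\mathrm{Leb}$-almost all $(x,y)$. Thus $\lambda$ is concentrated at one point. $\square$

### A.5 Flat Scales

Fix $\nu,d,\tau,A$ as in Lemmas 13 and 14. Base points lie in $\operatorname{supp}\nu$. Put $r_k=(5/6)^k$, and call $k\ge0$ a *level*. Let $k_*$ be the first level with $3r_{k_*}\le\tau$, with $k_*=\infty$ if $\tau=0$. For a large constant $R$, define
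$$E_k(x)=\int_{r_k/R^2}^{R^2r_k}\delta(x,\sigma)^2\frac{d\sigma}\sigma .$$

Set $\log\Lambda=6+D+6D\log16$. Call $(x,k)$ *doubling* if $g(x,2\sigma)\le\Lambda g(x,\sigma)$ for all $\sigma\in[r_k/R,Rr_k]$. Call it *flat* if in addition
$$\int_{B(x,Rr_k)}E_k\,d\nu\le R^{-1}\nu(B(x,r_k)).$$

For a doubling pair and large $R$, Lemma 15(d) gives
$$g(x,\sigma)\asymp\nu(B(x,\sigma))\asymp\nu(B(x,r_k))\qquad(r_k/10\le\sigma\le1000r_k), \tag{A.5}$$
with constants independent of $R$.

If doubling fails at scale $\sigma$, Lemma 15(a) gives $g(y,4\sigma)>e^{-2}\Lambda g(y,\sigma/2)$ for $|y-x|\le\sigma$. Lemma 15(c) then shows that
$$(x,k)\text{ not doubling}\quad\Longrightarrow\quad E_k\ge1\ \text{ on }B(x,r_k/R). \tag{A.6}$$

**Lemma 17.** Given $\kappa>0$, the following holds for all sufficiently large $R$, depending only on $\kappa$ and $D$. Every flat pair $(x,k)$ admits a rank-$d$ projection $P$ such that:

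1. $|e_{x,\sigma}(z)-P^\perp z|\le\kappa$ for $|z|\le1$ and $\sigma\in[r_k,2r_k]$.
2. The set $\{y\in B(x,200r_k):|P^\perp(y-x)|>\kappa r_k\}$ has mass at most $\kappa\,\nu(B(x,r_k))$, and it contains no $y$ with $(y,k)$ doubling.

*Proof.* Otherwise take counterexamples with $R_n\to\infty$. Rescale each so that $x=0$, $r_k=1$ and $g(0,1)=1$. By doubling and Lemma 15(e), a subsequence converges to a measure $\lambda$. Flatness forces $\delta^\lambda=0$ on $\operatorname{supp}\lambda\times(0,\infty)$. By Lemma 16, $\lambda$ is uniform on a $d$-plane.

Any limit of doubling points satisfies $g^\lambda(y,2\sigma)\le\Lambda g^\lambda(y,\sigma)$ at all scales, and therefore lies in $\operatorname{supp}\lambda$. In particular the plane contains $0$. Both conclusions then hold for large $n$, a contradiction. $\square$

Take $\kappa$ small and $R\ge\kappa^{-2}$. For a flat pair, let $a_k(x)^2$ be the $\nu$-average of $E_k$ over $B(x,r_k)$, so that $a_k(x)\le\kappa$. For all other pairs put $a_k(x)=1$.

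**Lemma 18.** For each flat pair there is a rank-$d$ projection $T=T_k(x)$ such that, for $\sigma\in[r_k,r_{k-1}]$:

1. $\sigma^m|\nabla^m(T\epsilon_\sigma)|\lesssim a_k(x)$ on $B(x,200r_k)$, for $m=0,1,2$.
2. Every rank-$d$ projection $T'$ satisfies $\|T-T'\|\lesssim a_k(x)+\int_{|z|\le1}|T'e_{x,\sigma}(z)|\,dz$.

The constants do not depend on $\kappa$ or $R$.

*Proof.* Write $r=r_k$. Choose $u\in B(x,r)$ and $\rho\in[3r/4,9r/10]$ with $\delta(u,\rho)\lesssim a_k(x)$. Let $T$ project onto the span of $d$ lowest eigenvectors of $\Sigma(u,\rho)$.

With $s^2=\sigma^2-\rho^2\in[0.2\rho^2,1.6\rho^2]$, we have $T\nabla p_\sigma=\phi_s*T\nabla p_\rho$. Cauchy–Schwarz gives
$$|\nabla^mT\nabla p_\sigma(y)|\le\frac{\delta(u,\rho)}\rho\Big(\int\frac{|\nabla^m\phi_s(y-v)|^2p_\rho(v)^2}{\phi_\rho(v-u)}\,dv\Big)^{1/2}.$$
By Lemma 15(a) and (A.5), $p_\rho(v)\lesssim r^{-D}g(x,r)e^{|v-x|^2/200\rho^2}$. The integral converges because $1/1.6>1/2+1/100$. On $B(x,200r)$, the right side is thus $O(a_k(x)r^{-D-1-m}g(x,r))$.

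On the same ball, $p_\sigma\asymp r^{-D}g(x,r)$ and $|\nabla^mp_\sigma|\lesssim r^{-D-m}g(x,r)$. The quotient rule proves part 1.

For part 2, let $(v_i)$ be an orthonormal basis of the range of $P^\perp$. By Lemma 17, a fixed multiple of $\int_{|z|\le1}(v_i\cdot z)e_{x,\sigma}(z)\,dz$ is within $C\kappa$ of $v_i$. These vectors form a well-conditioned basis of a space $W$ of dimension $D-d$. Hence any rank-$d$ projection $T'$ satisfies
$$\|T'-P_{W^\perp}\|=\|T'P_W\|\lesssim\int_{|z|\le1}|T'e_{x,\sigma}(z)|\,dz .$$
Apply this to both $T$ and $T'$. $\square$

Choose $T_k(x)$ arbitrarily for pairs that are not flat. Lemma 18 gives $\|T_k(x)-P\|\lesssim\kappa$ for flat pairs. For all pairs it gives
$$\|T_k(x)-T_{k'}(x')\|\lesssim a_k(x)+a_{k'}(x')\qquad(|k-k'|\le1,\ |x-x'|\le150r_k). \tag{A.7}$$

Now fix $\kappa=\kappa(D)$ small enough for the arguments below, and then fix $R$. This order is legitimate because the constants multiplying $\kappa$ will not depend on $R$. Define
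$$b_k=E_k+a_k^2,\qquad\tilde b_k=\sum_{j\ge k}(5/6)^{j-k}b_j,$$
$$\Gamma_k(x)=\frac{\int_{B(x,Rr_k)}\tilde b_k\,d\nu}{\nu(B(x,r_k))},\qquad w_k(x)=E_k(x)+\frac{\int_{B(x,2Rr_k)}\tilde b_k\,d\nu}{\nu(B(x,r_k))}.$$

Covering by balls of radius $r/2$ shows that
$$\int_{B(u,tr)}\frac{d\nu(x)}{\nu(B(x,r))}\lesssim t^D\qquad(t\ge1). \tag{A.8}$$
By (A.6), (A.8) and Markov's inequality, $\int b_k\,d\nu\lesssim\int E_k\,d\nu$. By (A.2), the last integral is bounded at every level, and its sum over $k\le k_*$ is $O(1+A)$. Therefore
$$\sum_{k\le k_*}\int(b_k+w_k)\,d\nu\lesssim1+A. \tag{A.9}$$

For a doubling pair, (A.5) gives
$$\Gamma_k(x)\lesssim w_k(z)\qquad(|z-x|\le4r_k). \tag{A.10}$$
Moreover, $a_k(x)^2\le\Gamma_k(x)$ if the pair is flat, and $\Gamma_k(x)\ge1/R$ if it is doubling but not flat.

The next lemma passes from the smoothed densities to $\nu$ itself.

**Lemma 19 (Tangential integration by parts).** Let $(x,k)$ be flat, and write $r=r_k$ and $T=T_k(x)$. For $\varphi\in C^2$ supported in $B=B(x,50r)$,
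$$\Big|\int T\nabla\varphi\,d\nu\Big|\lesssim\big(r^{-1}\|\varphi\|_\infty+r\|\Delta\varphi\|_\infty\big)\,\nu(B(x,r))\,\Gamma_k(x)^{1/2}.$$

*Proof.* The heat equation gives
$$\int T\nabla\varphi\,d\nu=-\int\varphi\,T\nabla p_r+\int_0^r\sigma\int\Delta\varphi\;T\nabla p_\sigma\,d\sigma .$$
Put $I(\sigma)=\int_B|T\epsilon_\sigma|p_\sigma$. It suffices to bound $I(r)$ and $r^{-1}\int_0^rI(\sigma)\,d\sigma$. Lemma 18 handles $I(r)$.

Let $B'=B(x,150r)$, $y\in B$ and $\sigma\le r$. Points outside $B'$ are at least $100r$ from $y$, so they contribute at most $Ce^{-(100r)^2/2\sigma^2}g(y,r)$ to $g(y,\sigma)$. The ball $B(x,r)$ contributes at least $e^{-(100r)^2/2\sigma^2}\nu(B(x,r))$. Since $g(y,r)\lesssim\nu(B(x,r))$, we have $p_\sigma\lesssim(\nu|_{B'})*\phi_\sigma$ on $B$. Hence
$$I(\sigma)\lesssim\int_{B'}\mathbb E|Te_{u,\sigma}(Z)|\,d\nu(u).$$

Suppose $\sigma\in[r_l,r_{l-1}]$ with $l>k$. Let $T'$ project onto $d$ lowest eigenvectors of $\Sigma(u,\sigma)$. By Lemma 18, $\|T_l(u)-T'\|\lesssim a_l(u)+\delta(u,\sigma)$; this is trivial if $(u,l)$ is not flat. Chaining (A.7) gives
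$$\mathbb E|Te_{u,\sigma}(Z)|\le2\delta(u,\sigma)+\sqrt D\,\|T-T'\|\lesssim\delta(u,\sigma)+a_k(x)+\sum_{j=k}^la_j(u).$$
The average of the right side over $\sigma\in(0,r)$ is $O(a_k(x)+\tilde b_k(u)^{1/2})$. Cauchy–Schwarz in $u$ finishes the proof. $\square$

**Lemma 20.** For each flat pair there is an affine projection $\pi_k^x$ with linear part $T_k(x)$ such that $|\pi_k^xx-x|\le C_0\kappa r_k$, where $C_0$ is independent of $R$. If $(x',k')$ is also flat, $|k-k'|\le1$ and $|x-x'|\le40r_k$, then
$$|\pi_k^xv-\pi_{k'}^{x'}v|\lesssim r_k\big(\Gamma_k(x)^{1/2}+\Gamma_{k'}(x')^{1/2}\big)\qquad(v\in B(x,40r_k)).$$

*Proof.* Take smooth nonnegative radial functions $\psi,\chi$ supported in $B(0,1)$. On $B(0,1/2)$, let $\psi>0$ and $\chi=1$. Let $\psi$ have integral one over linear $d$-planes. With $r=r_k$ and $T=T_k(x)$, put
$$W(y)=r^{-d}\psi\big(T(y-x)/r\big)\,\chi\big(T^\perp(y-x)/r\big).$$
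By (A.5), $\int W\,d\nu\asymp r^{-d}\nu(B(x,r))$. Let $z$ be the barycenter of $W\nu$, and set $\pi_k^xv=v-T^\perp(v-z)$. Lemma 17(2) and $\|T-P\|\lesssim\kappa$ give the first claim.

Use primes for the objects at $(x',k')$, and put $\gamma=\Gamma_k(x)^{1/2}+\Gamma_{k'}(x')^{1/2}$. Define
$$\tilde W(y)=r'^{-d}\psi\big(T(y-x')/r'\big)\,\chi\big(T^\perp(y-x)/r\big).$$
Infinitesimal translations and mass-preserving dilations of a bump are divergences. Interpolating between the two bumps therefore gives $W-\tilde W=\operatorname{div}U$. The field $U$ takes values in the range of $T$, is supported in $B(x,50r)$, and satisfies $|\nabla^mU|\lesssim r^{1-d-m}$ for $m\le2$.

The function $h(y)=T^\perp(y-z)$ is constant along the range of $T$, and $\int hW\,d\nu=0$. Applying Lemma 19 to the components of $h\otimes U$ gives
$$\Big|\int h\tilde W\,d\nu\Big|\lesssim\gamma\,r^{1-d}\nu(B(x,r)).$$

If $y\in B(x,50r)$ is flat at both levels, Lemma 17(2) shows that the factors $\chi$ in $W'$ and $\tilde W$ both equal one. At such points (A.7) gives $|W'-\tilde W|\lesssim\gamma r^{-d}$. The remaining points of this ball have mass $O(\min(\gamma^2,1))\,\nu(B(x,r))$.

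So the last display also holds with $W'$ in place of $\tilde W$. This says that $|T^\perp(z'-z)|\lesssim\gamma r$. Together with $\|T-T'\|\lesssim\gamma$, it proves the second claim. $\square$

### A.6 Proof of Lemma 13

At level $k$, fix a smooth partition of unity $(\theta_j)$ on $\mathbb R^D$, subordinate to balls $B(c_j,2r_k)$ of bounded overlap, with $|\nabla^m\theta_j|\lesssim r_k^{-m}$.

Let $1\le k\le k_*$ and $\sigma\in[r_k,r_{k-1}]$. Call $j$ good if $B(c_j,2r_k)$ contains a point $x_j$ with $(x_j,k)$ flat, and put $T_j=T_k(x_j)$. Summing over good $j$, define
$$\Pi=\sum_j\theta_jT_j,\qquad V=\sigma\sum_jT_j\nabla\theta_j .$$

The matrix $J=I-\sigma\nabla\epsilon_\sigma$ is the posterior covariance divided by $\sigma^2$, so it is positive semidefinite. Since $0\preceq\Pi\preceq I$,
$$\begin{aligned}\sigma\partial_\sigma\log g=\operatorname{tr}J+|\epsilon_\sigma|^2&\ge\operatorname{tr}(\Pi J)+|\epsilon_\sigma|^2\\&=\operatorname{tr}\Pi-\sigma\sum_j\operatorname{div}(\theta_jT_j\epsilon_\sigma)+V\cdot\epsilon_\sigma+|\epsilon_\sigma|^2\\&\ge\operatorname{tr}\Pi-\sigma\sum_j\operatorname{div}(\theta_jT_j\epsilon_\sigma)-\tfrac14|V|^2 .\end{aligned}$$

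If $(x,k)$ is flat, every index whose ball contains $x$ is good. Then $\operatorname{tr}\Pi(x)=d$ and $\sum_j\nabla\theta_j(x)=0$, so (A.7) and (A.10) give $|V(x)|^2\lesssim w_k(x)$. At all other points, $\operatorname{tr}\Pi\ge0$, $|V|\lesssim1$ and $b_k\ge1$.

By Lemmas 18 and 19,
$$\Big|\int\sigma\operatorname{div}(\theta_jT_j\epsilon_\sigma)\,d\nu\Big|\lesssim\Gamma_k(x_j)\,\nu(B(x_j,r_k))\lesssim\int_{B(x_j,r_k)}w_k\,d\nu .$$
Summing over $j$ yields
$$\int\sigma\partial_\sigma\log g\,d\nu\ge d-C\int(b_k+w_k)\,d\nu .$$
Integrate against $d\sigma/\sigma$, and use (A.9) and $g(x,1)\le1$. This gives $\int\log g(x,\sigma)\,d\nu\le d\log\sigma+C(1+A)$. Lemma 15(d) finishes the proof. $\square$

### A.7 Proof of Lemma 14

We select $F$ at random so that it breaks into isolated clusters whenever the approximating planes have accumulated too much error. Each cluster can then be encoded separately.

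**Random selection.** If $\tau>0$, first add $1$ to $w_{k_*}$; this preserves (A.9) and (A.10). Independently for each $k\le k_*$, draw a Poisson process of *marks* with intensity
$$\frac{w_k(z)\,d\nu(z)}{\nu(B(z,100r_k))}.$$
A mark $z$ at level $k$ *catches* $x$ if $|x-z|\le r_k$. It *kills* $x$ if $r_k<|x-z|\le100r_k$.

Let $q_k(x)$ and $\bar q_k(x)$ be the intensities of $B(x,r_k)$ and $B(x,100r_k)$. By Fubini's theorem, $\int\bar q_k\,d\nu=\int w_k\,d\nu$. For doubling pairs, (A.5) and (A.10) give $q_k(x)\gtrsim\Gamma_k(x)$.

Fix a small $\eta=\eta(D)$, and consider $x$ with $\sum_{k\le k_*}(b_k+\bar q_k)(x)<\infty$. Almost every $x$ qualifies. Call a level $k\le k_*$ *urgent* for $x$ if $(x,k)$ is not flat, or $q_k(x)\ge\eta$, or $k=k_*$. Group the other levels, in order, into blocks with $\sum q_k(x)\in[\eta,2\eta)$. A remainder with sum below $\eta$ may be left over.

Let $F$ consist of the points that are never killed, are caught at every urgent level, and are caught at least once in every block. For $x\in F$, a run of consecutive levels at which $x$ is not caught contains no urgent level and no whole block. Hence, on any such run,
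$$(x,k)\text{ is flat at every level, and}\quad\sum q_k(x)<4\eta. \tag{A.11}$$

**The mass of $F$.** The conditions defining $x\in F$ concern disjoint regions of the Poisson process, so they are independent. We bound the negative logarithm of each probability, which we call its cost.

Avoiding the killing marks costs at most $\sum_k\bar q_k(x)$. The blocks and the levels with $q_k\ge\eta$ cost $O(\sum_kq_k(x))$ in total. Any other urgent level costs at most $1+\log^+(1/q_k(x))$. If that level is doubling but not flat, then $q_k\gtrsim1/R$ and the cost is $O(b_k(x))$.

When $\tau>0$, put $v(x)=g(x,r_{k_*})/\nu(B(x,r_{k_*}/R))$, and otherwise put $v=1$. By (A.8), $\int v\,d\nu\lesssim1$. Since $q_{k_*}\gtrsim1/v$, the last level costs $O(1+\log^+v)$.

It remains to treat the finitely many non-doubling levels $k\le k_*$. By (A.6), each satisfies
$$q_k(x)\ge\frac{\nu(B(x,r_k/R))}{\nu(B(x,101r_k))}.$$
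The intervals $[r_k/R,101r_k]$ have bounded overlap. So the sum of $\log^+(1/q_k)$ over these levels is at most a constant times
$$\sum_{[a,b]}\log\frac{\nu(B(x,b))}{\nu(B(x,a))},$$
where $[a,b]$ ranges over the components of their union.

For one component, let $l$ be the first level with $r_l<a$. If $l\le k_*$, then $(x,l)$ is doubling, since otherwise the component would extend below $a$. In that case $\nu(B(x,a))\gtrsim g(x,a)$. If $l>k_*$, then $r_{k_*}/R\le a\le r_{k_*}$, so $\nu(B(x,a))\ge g(x,a)/v(x)$. This second case occurs for at most one component.

Lemma 15(c) and (d) now bound the displayed sum by $\log^+v(x)+C\sum(1+E_k(x))$, with the sum over non-doubling levels. Altogether,
$$-\log\mathbb P(x\in F)\lesssim1+\log^+v(x)+\sum_{k\le k_*}\big(b_k(x)+\bar q_k(x)\big).$$
Jensen's inequality and (A.9) give $\mathbb E\,\nu(F)\ge e^{-C(1+A)}$. Fix a realization with at least this mass.

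The points of $F$ caught by one mark of level $k$ have diameter at most $2r_k$, and they lie at least $99r_k$ from the rest of $F$. For $\tau>0$, the marks of level $k_*$ therefore give the required clusters, with $r=r_{k_*}$.

**Reduction to one generation.** By compactness and separability, it suffices to embed each finite set $F'\subset F$. If $\tau>0$, we assume that $F'$ has at most one point in each cluster of level $k_*$. If $\tau=0$, we add a mark at each point of $F'$, at a level so fine that it neither catches nor kills any other point of $F'$.

We use induction on $|F'|\ge2$. Let $k_0$ be the first level with $3r_{k_0}<\operatorname{diam}F'$, so that $\operatorname{diam}F'\le3.6r_{k_0}$. Let $m(x)$ be the first level $\ge k_0$ at which $x$ is caught. Group $x$ with the points of $F'$ caught by the same mark.

Since no point is killed, these groups partition $F'$. They are proper subsets of $F'$. Points in different groups satisfy
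$$|x-x'|\ge99\max(r_{m(x)},r_{m(x')}). \tag{A.12}$$

Let $Y$ contain one representative of each group. Below we construct $\Phi_0:Y\to\mathbb R^d$ that multiplies distances by factors in $[0.9,1.1]$. By induction, each group embeds. Translate its embedding so that its representative $y$ goes to $\Phi_0(y)$. By (A.12), distances between different groups then change by factors between
$$0.9\big(1-\tfrac4{99}\big)-\tfrac5{99}>\tfrac34\qquad\text{and}\qquad1.1\big(1+\tfrac4{99}\big)+\tfrac5{99}<\tfrac54 .$$
This closes the induction.

**Construction of $\Phi_0$.** Call $y\in Y$ *active* at the levels $k_0\le k<m(y)$. Put $\alpha_k(y)=Cq_k(y)^{1/2}$. Choose $C$ so that, for active pairs, the right side of (A.7) is at most $\alpha_k(y)+\alpha_{k'}(y')$, and that of Lemma 20 is at most $r_k$ times this sum. By (A.11) and Lemma 20,
$$\sum_{k_0\le k<m(y)}\alpha_k(y)^2\le\beta^2,\qquad|\pi_k^yy-y|\le\beta r_k .$$
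Here $\beta$ can be made arbitrarily small by choosing first $\kappa$ and then $\eta$. The remaining constants are purely dimensional.

Use the level-$k$ partition of unity from Section A.6. When $B(c_j,12r_k)$ contains active points, let $y^j$ be one that minimizes $\alpha_k$. Define
$$\Psi_k(v)=\sum_j\theta_j(v)\,\pi_k^{y^j}v .$$
This is well defined on $B(y,10r_k)$ for every active $y$.

Fix such a $y$. Write $T_k,\pi_k,\alpha_k$ for its data, and $L_k$ for the range of $\pi_k$. Every index $j$ that is relevant on $B(y,10r_k)$ has $\alpha_k(y^j)\le\alpha_k$. Writing $T^j=T_k(y^j)$, we get on this ball
$$\|T^j-T_k\|\le2\alpha_k,\qquad|\pi_k^{y^j}v-\pi_kv|\le2\alpha_kr_k,$$
$$D\Psi_k(v)=\sum_j\theta_jT^j+\sum_j(\pi_k^{y^j}v-\pi_kv)\otimes\nabla\theta_j .$$
The vector $\pi_k^{y^j}v-v$ lies in the kernel of $T^j$, and $T_k(\pi_kv-v)=0$. Hence
$$|T_k(\pi_k^{y^j}v-\pi_kv)|\lesssim\alpha_k\big(\operatorname{dist}(v,L_k)+\alpha_kr_k\big).$$
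Also $|T_k(I-T^j)h|\lesssim\alpha_k(|T_k^\perp h|+\alpha_k|h|)$ for every vector $h$. Therefore
$$\begin{aligned}|T_k^\perp D\Psi_k(v)h|&\lesssim\alpha_k|h|,\\|T_kD\Psi_k(v)h-T_kh|&\lesssim\alpha_k\Big(|T_k^\perp h|+\big(\alpha_k+r_k^{-1}\operatorname{dist}(v,L_k)\big)|h|\Big).\end{aligned} \tag{A.13}$$

Move each point from fine to coarse scales: set $y_{m(y)}=y$, and $y_k=\Psi_k(y_{k+1})$ at its active levels. Since $|y_k-y|\le|y_{k+1}-y|+3\beta r_k$, we have $|y_k-y|\lesssim\beta r_k$.

Take distinct $y,y'\in Y$, and let $n\ge k_0$ be the first level with $3r_n<|y-y'|$. By (A.12), both points are active at all levels from $k_0$ to $n$. Put $h_k=y_k-y'_k$. Then $|h_{n+1}|=(1+O(\beta))|y-y'|$.

For $k_0\le k\le n$, the segment $[y_{k+1},y'_{k+1}]$ lies in $B(y,10r_k)$. Define
$$t_k=\frac{|T_k^\perp h_{k+1}|}{|h_{k+1}|}+\max_{v\in[y_{k+1},y'_{k+1}]}\frac{\operatorname{dist}(v,L_k)}{r_k}.$$
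Integrating (A.13) along the segment and using Pythagoras' theorem gives
$$|h_k|=\big(1+O(\alpha_k^2+t_k^2)\big)|h_{k+1}| .$$

Both $y$ and $y'$ lie within $C\beta r_n$ of $L_n$, so $t_n\lesssim\beta$. For $k<n$, both endpoints of the segment are values of $\Psi_{k+1}$. They therefore lie within $C(\alpha_k+\alpha_{k+1})r_k$ of $L_k$. The first line of (A.13) at level $k+1$, together with (A.7), controls the direction of the segment. By downward induction,
$$t_k\lesssim\alpha_k+\alpha_{k+1}\qquad(k_0\le k<n).$$
Multiplying over the levels gives $|h_{k_0}|=(1+O(\beta))|y-y'|$.

Finally, fix $y^*\in Y$. By (A.13) and (A.7), $h_{k_0}$ makes an angle $O(\beta)$ with the range of $T_{k_0}(y^*)$. Identify that range with $\mathbb R^d$, and set $\Phi_0(y)=T_{k_0}(y^*)\,y_{k_0}$. For small $\beta$, this map multiplies distances by factors in $[0.9,1.1]$. $\square$

### A.8 Proofs of Corollaries 6 and 7

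*Corollary 6.* By (A.3) and Theorem 4,
$$\mathcal S_0(\mu)\le2\log K+2\max_k\mathcal S_0(Q_k)\le2\log K+C_L .$$
For the lower bound, consider a $d$-dimensional expert of weight $\omega$ in any decomposition of $\mu$. It is absolutely continuous with respect to $d$-dimensional Hausdorff measure. It is also concentrated on a set $F\subset B(0,1)$ whose $d$-dimensional measure is at most $C$.

The expert gives no mass to strata of lower dimension, and strata of higher dimension give no mass to $F$. Mutual singularity then yields $\omega\le CL/K$. Thus $\mathcal H_0(\mu)\ge\log K-\log(CL)$, and Theorem 4 applies. $\square$

*Corollary 7.* Section A.1 decomposes $\mu$ on $\{S_{d,0}\le n\}$ into $d$-dimensional experts. A Lipschitz image of $\mathbb R^d$ is covered, up to a set of zero $d$-dimensional measure, by countably many $d$-dimensional $C^1$ submanifolds (Federer, 1969, 3.2.29). Hence $\{S_{d,0}<\infty\}\subset\Omega_d$ up to a null set.

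Conversely, split $\mu|_{\Omega_d}$ into countably many pieces, each with bounded density on a bounded $C^1$ graph of small slope. Each normalized piece $Q$ is an expert with $\mathrm{KL}(Q\|\mu)<\infty$. Lemma 12 and (A.3) give $\int S^\mu_{d,0}\,dQ<\infty$. $\square$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 9

Put $\Xi(x)^2=\int_\tau^1|\hat s(x,\sigma)-s(x,\sigma)|^2\,d\sigma/\sigma$. Let $\tilde s$ be the empirical spectrum formed from the true predictor and the same $Z_i$.

The first inequality in (A.1) bounds the expected integrated squared distance from $\hat s$ to $\tilde s$ by $\mathcal R$. The second, together with (A.2), gives $\mathbb E|\tilde s-s|^2\le D\sqrt{(D+2)/N}$ at each noise level. Thus
$$\mathbb E\,\Xi(X_1)^2\le2\mathcal R+C\ell N^{-1/2}.$$
By the triangle inequality, $|\hat S_{d,\tau}^{1/2}-S_{d,\tau}^{1/2}|\le\Xi$ for every $d$.

For part 1, let $\bar S=m^{-1}\sum_iS_\tau(X_i)$. Then
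$$(\hat{\mathcal S}^{1/2}-\bar S^{1/2})^2\le\frac1m\sum_i\Xi(X_i)^2,\qquad(\bar S^{1/2}-\mathcal S_\tau^{1/2})^2\le|\bar S-\mathcal S_\tau| .$$
By (A.2), $\mathbb E\,S_\tau(X_1)^2\lesssim\ell^2$, so $\mathbb E|\bar S-\mathcal S_\tau|\lesssim\ell m^{-1/2}$. This proves the risk bound. Markov's inequality and Theorem 4 give the constant-factor statement.

For part 2, the patterns of zeros and ones for two different dimensions are at distance at least one. Hence $\hat S_{d,\tau}^{1/2}+\hat S_{d',\tau}^{1/2}\ge\sqrt\ell$ whenever $d\ne d'$, and the same holds without hats. In particular, at most one $S_{d,0}(x)$ is finite, and Corollary 7 gives $S_0(x)=S_{d(x),0}(x)<\infty$ almost everywhere.

If $\hat d(x)\ne d(x)$, then $\hat S_{d(x),\tau}(x)^{1/2}\ge\sqrt\ell/2$. So either $S_0(x)\ge\ell/16$ or $\Xi(x)^2\ge\ell/16$. Markov's inequality and Theorem 4 complete the proof. $\square$
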